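\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{microtype}
\usepackage{enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\Prob}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\1}{\mathbf 1}
\newcommand{\ee}{\mathrm e}
\newcommand{\bv}{\mathbf e}
\newcommand{\Kn}{\mathcal K_n}
\newcommand{\eps}{\varepsilon}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\supp}{\operatorname{supp}}

\begin{document}

\title{An Exactness Dichotomy and Universal Sparsity\\ for Random Standard Quadratic Programs}
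\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine when the doubly nonnegative (DNN) relaxation of the standard quadratic program
\[
\min\{x^\top Qx:\ x\ge0,\ \1^\top x=1\}
\]
is exact for a symmetric matrix $Q$ whose entries on and above the diagonal are i.i.d.\ with a continuous law $F$. If the lower tail of $F$ lies in the domain of attraction of an extreme-value law, the relaxation is exact with probability tending to one if and only if $F$ is unbounded below. For uniform and for exponential entries, the probability of exactness converges to a constant strictly between $31/32$ and $1$, and every fixed level of Parrilo's sum-of-squares hierarchy has the same limit. With no assumption on $F$ beyond continuity, we also prove
\[
\Prob\bigl(\text{the minimizer has at least $k$ nonzero coordinates}\bigr)\le K\ee^{-ck}
\]
with absolute constants $K,c>0$. The previous bounds on the support size were $O(\sqrt n)$ for a general law and polylogarithmic for the normal law. The proofs compare each tree of small entries with a single $2\times2$ matrix, and write $Q$ as an average of matrices in which such trees are small. As consequences, the program can be solved exactly in $O(n^2)$ operations with high probability for every continuous law, and the relaxation of a Gaussian Wigner instance is asymptotically exact if and only if the off-diagonal variance is at most the diagonal variance.

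\smallskip\noindent\textbf{Mathematics Subject Classification.} 90C20 ; 90C22 ; 60B20 ; 60G70 ; 05C80
\end{abstract}

\section{Introduction}
A standard quadratic program (StQP) asks for
\[
\min\{x^\top Qx:\ x\in\Delta^{n-1}\},\qquad \Delta^{n-1}:=\{x\in\R_+^n:\ \1^\top x=1\}.
\]
It contains the maximum clique problem~\cite{MS} and the problem of testing copositivity. Its basic convex relaxation optimizes over doubly nonnegative matrices, and this relaxation is the lowest level of Parrilo's sum-of-squares hierarchy~\cite{Parrilo,BdK}. We study these relaxations when the entries of $Q$ on and above the diagonal are i.i.d.

Chen, Peng, and Zhang~\cite{CPZ} showed that in this model the minimizer has a support of bounded size, in probability, if the entry distribution function is concave on its support. Chen and Peng~\cite{ChenPeng} added second-order arguments and treated the Gaussian orthogonal ensemble (GOE), for which Chen~\cite{ChenSingleton} later obtained sharp asymptotics. Chen and Pittel~\cite{ChenPittel} proved boundedness for a wider class of laws with a finite lower endpoint. They also proved polylogarithmic bounds for a class of unbounded laws, including $O((\ln n)^{3/2})$ for i.i.d.\ normal entries, and the bound $O(\sqrt n)$ for an arbitrary continuous law.

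Our starting point is the exactness theorem of Chen~\cite{ChenDNN}. Let $m_n$ be the smallest diagonal entry, and join $i$ and $j$ in the \emph{defect graph} if $Q_{ij}<m_n$. Chen showed that the relaxation splits over the components of this graph. If $n^5\E[F_O(m_n)^4]\to0$, where $F_O$ is the off-diagonal law, then with high probability all components have at most four vertices and the relaxation is exact. This covers the GOE but no i.i.d.\ model, since there $n^5\E[F_O(m_n)^4]\sim24n$. For i.i.d.\ entries the mean degree of the defect graph is asymptotically exponential with mean one, so a giant component appears with probability bounded away from zero.

Our first main result settles the i.i.d.\ case for all continuous laws whose minima have an extreme-value limit. The relaxation is exact with high probability precisely when the law is unbounded below. It is therefore asymptotically exact for normal, Laplace, and Cauchy entries, but not for the uniform and exponential entries of~\cite{CPZ}. For the latter we identify the limiting probability of exactness and show that no fixed level of Parrilo's hierarchy increases it. Our second main result removes all tail assumptions from the sparsity theory: the support size has an exponential tail, uniformly in the dimension and in the continuous entry law.

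Two ideas drive the proofs. First, a tree is bipartite, and merging each of its sides into one index bounds its DNN value from below by the value of a $2\times2$ matrix. The three entries of that matrix can be compared in distribution with those of an actual pair of indices. Large trees thus compete against the best pair on terms that do not depend on the entry law. Second, we remove the giant component by concavity. We color most defect edges at random with $R$ colors and write $Q$ as an average of $R$ matrices, each of which retains one color at $R$ times its original depth. This shows that the relaxation is decided either by the best pair or by the star of defect edges at the smallest diagonal entry. When the law is bounded below, the star encodes a smaller random StQP, whose dimension is at least five with limiting probability $1/32$.

Deterministic classes of StQPs with exact DNN relaxations are given by G\"okmen and Y{\i}ld{\i}r{\i}m~\cite{GY} and by Blekherman, Dey, Dunbar, and Kocuk~\cite{BDDK}. Burer and Ye~\cite{BurerYe} study exactness for random quadratically constrained programs. Besides the decomposition of~\cite{ChenDNN}, we use a pairwise second-order condition going back to Kingman~\cite{Kingman}, in the form estimated in~\cite{ChenPeng}. Our treatment of the hierarchy adapts the observation of Dickinson, D\"ur, Gijben, and Hildebrand~\cite{DDGH} that diagonal scaling can cancel the advantage of any fixed level over the lowest one. Here the random instance supplies the scaling.

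\section{Model and main results}\label{sec:model}
Let $E$ be the all-ones matrix and $\bv_i$ the $i$th unit vector. We write $Z[A,B]$ for a submatrix and put $Z[A]:=Z[A,A]$. A \emph{position} is an unordered pair $f=\{i,j\}$, with $i=j$ allowed, and $Z_f:=Z_{ij}$. The phrase \emph{with high probability} (whp) means with probability tending to one as $n\to\infty$.

For a symmetric matrix $Z$, the StQP value and the DNN value are
\[
\begin{aligned}
\mu(Z)&:=\min\{x^\top Zx:\ x\ge0,\ \1^\top x=1\},\\
\vartheta(Z)&:=\min\{\langle Z,X\rangle:\ \langle E,X\rangle=1,\ X\succeq0,\ X\ge0\}.
\end{aligned}
\]
Level $r$ of Parrilo's hierarchy gives the bound
\[
\vartheta_r(Z):=\sup\Bigl\{t:\ \Bigl(\sum_i x_i^2\Bigr)^r\sum_{i,j}(Z_{ij}-t)x_i^2x_j^2\ \text{is a sum of squares}\Bigr\}.
\]
It is known that $\vartheta=\vartheta_0\le\vartheta_1\le\dots\le\mu$ \cite{Parrilo,BdK}, and that $\vartheta=\mu$ in dimension at most four~\cite{Diananda}.

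\begin{assumption}[Matrix generator]\label{ass}
The random symmetric $n\times n$ matrix $Q$, $n\ge2$, satisfies the following.
\begin{enumerate}[label=(A\arabic*)]
\item The entries on and above the diagonal are independent. The diagonal entries have a continuous distribution function $F_D$, and the others have a continuous distribution function $F_O$.
\item For some $\kappa\ge1$ we have $1-F_O\ge(1-F_D)^\kappa$ on $\R$.
\end{enumerate}
\end{assumption}

By Bernoulli's inequality, (A2) implies $F_O\le\kappa F_D$. The \emph{i.i.d.\ model} is the case $F_D=F_O=F$, with $\kappa=1$. The other model of~\cite{ChenPittel}, $Q=(X+X^\top)/2$ with $X$ having i.i.d.\ entries, satisfies the assumption with $\kappa=2$ for every continuous law.

Almost surely the StQP and its DNN relaxation have unique optimizers (Lemma~\ref{lem:generic}). Hence, up to a null event, $\vartheta(Q)=\mu(Q)$ holds if and only if the DNN optimizer is unique and rank one. Let $\Kn$ be the support size of the StQP minimizer.

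\begin{definition}[Regular law]
A continuous law $F$ with quantile function $q(u):=\inf\{x:F(x)\ge u\}$ is \emph{regular with index $\xi\in\R$} if there is a positive measurable function $s$ such that
\begin{equation}\label{eq:regular}
\lim_{u\downarrow0}\frac{q(yu)-q(u)}{s(u)}=\psi(y):=\frac{y^\xi-1}{\xi}\qquad(y>0),
\end{equation}
where $\psi(y):=\ln y$ for $\xi=0$.
\end{definition}

Regularity is equivalent to the existence of a nondegenerate limit law for the affinely normalized minimum of $n$ samples \cite[Section~1.1]{dHF}. Write $q_0:=q(0+)$ for the lower endpoint. We use two standard facts \cite[Section~1.2]{dHF}:
\begin{equation}\label{eq:evt}
\xi>0\ \Longrightarrow\ q_0>-\infty\ \text{ and }\ \frac{q(u)-q_0}{s(u)}\to\frac1\xi;
\qquad
\xi<0\ \Longrightarrow\ q(u)=-u^{\xi+o(1)}.
\end{equation}
Uniform, exponential, beta, and gamma laws have $\xi>0$. Normal, Laplace, and lognormal laws have $\xi=0$. Student and Cauchy laws have $\xi<0$.

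For a regular law with $q_0>-\infty$ we define a limiting StQP. Take independent random variables $N$, $(V_j)_{j\ge1}$, and $(\Xi_{ij})_{i\le j}$, where $\Prob(N=k)=2^{-k-1}$ for $k\ge0$, each $V_j$ is uniform on $(0,1)$, and $\Xi_{ij}=\Xi_{ji}$ is distributed as $Q_{11}-q_0$. Set
\begin{equation}\label{eq:limit}
Z^*:=\Bigl(\frac{\Xi_{ij}}{\psi(V_i)\psi(V_j)}\Bigr)_{i,j\le N},
\qquad
p_F:=1-\Prob\bigl(N\ge5,\ \vartheta(Z^*)<\mu(Z^*)\bigr).
\end{equation}

\begin{theorem}[Exactness dichotomy]\label{thm:dichotomy}
Consider the i.i.d.\ model with a regular law $F$.
\begin{enumerate}[label=(\roman*)]
\item If $F$ is unbounded below, then whp the DNN relaxation is exact, its optimizer is unique and rank one, and $\Kn\le2$.
\item If $F$ is bounded below, then $31/32<p_F<1$, and for every fixed $r\ge0$,
\[
\liminf_{n\to\infty}\Prob\bigl(\vartheta_r(Q)=\mu(Q)\bigr)=p_F.
\]
\item If $\xi>0$, the lower limit in (ii) is a limit. Moreover, $\Kn$ converges in distribution to a variable that takes every positive integer value with positive probability.
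\end{enumerate}
\end{theorem}

Some regularity is necessary in (i); see Proposition~\ref{prop:irregular}. The second theorem needs none.

\begin{theorem}[Universal sparsity]\label{thm:sparse}
Under Assumption~\ref{ass} there are constants $K,c>0$, depending only on $\kappa$, such that
\[
\Prob(\Kn\ge k)\le K\exp\bigl(-ck^{1/\kappa}\bigr)\qquad\text{for all $n$ and $k$}.
\]
In particular, in the i.i.d.\ model $\Prob(\Kn\ge k)\le K\ee^{-ck}$ with absolute constants.
\end{theorem}

By Theorem~\ref{thm:dichotomy}(iii), this tail bound cannot be replaced by a fixed bound on $\Kn$ holding whp.

\section{Deterministic reductions}\label{sec:det}
Throughout, $\nu$ stands for either $\mu$ or $\vartheta$. The following properties are immediate from the definitions.
\begin{enumerate}[label=(V\arabic*)]
\item $\nu$ is concave, positively homogeneous, and nondecreasing in each entry. It satisfies $\nu(Z+Z')\ge\nu(Z)+\nu(Z')$, $\nu(Z+tE)=\nu(Z)+t$, and $\nu(Z)\le\nu(Z[C])$.
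\item If $Z$ is the sum of a positive semidefinite and a nonnegative matrix, then $\nu(Z)\ge0$.
\item If $\nu(Z)\ge0$ and $P$ is a nonnegative, possibly rectangular, matrix, then $\nu(P^\top ZP)\ge0$.
\end{enumerate}

We use the decomposition of \cite[Proposition~3.1]{ChenDNN} in the following form.

\begin{proposition}[Block decomposition]\label{prop:blocks}
Partition the indices of $Z$ into blocks. If all entries between different blocks are at least $t$, and $\nu(Z[C])\ge t$ for every block $C$, then $\nu(Z)\ge t$.
\end{proposition}

\begin{proof}
The matrix $Z-tE$ dominates entrywise the direct sum of the matrices $Z[C]-tE$. Apply (V1) and (V3).
\end{proof}

\subsection{Folding onto two indices}
Let $\Lambda(a,b,a')$ be the common value of $\mu$ and $\vartheta$ at $\left(\begin{smallmatrix}a&b\\b&a'\end{smallmatrix}\right)$. It is nondecreasing in each argument. The classical copositivity criterion in dimension two says that, for $t\le\min(a,a')$,
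\begin{equation}\label{eq:pair}
\Lambda(a,b,a')\ge t\iff t-b\le\sqrt{(a-t)(a'-t)}.
\end{equation}

\begin{lemma}[Folding]\label{lem:fold}
Let $A,B$ be nonempty sets that partition the indices of $Z$. Let $a$, $b$, $a'$ be the smallest entries of $Z[A]$, $Z[A,B]$, $Z[B]$, respectively. Then $\vartheta(Z)\ge\Lambda(a,b,a')$.
\end{lemma}

\begin{proof}
Put $t:=\Lambda(a,b,a')$, and let the two rows of $P$ be the indicator vectors of $A$ and $B$. Then $Z-tE\ge P^\top\left(\begin{smallmatrix}a-t&b-t\\b-t&a'-t\end{smallmatrix}\right)P$ entrywise. Apply (V1) and (V3).
\end{proof}

Folding can be improved when one negative entry is much deeper than the others.

\begin{lemma}[One dominant edge]\label{lem:dominant}
Let $A,B$ partition the indices of a symmetric matrix $M$, with $M[A]\ge\alpha>0$ and $M[B]\ge\alpha'>0$ entrywise. Let $i\in A$, $j\in B$, $M_{ij}=-\beta<0$, and $\Gamma\ge1$. Suppose that all other entries of $M[A,B]$ are at least $-\beta/\Gamma^2$, and that
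\[
\beta^2\le M_{ii}M_{jj},\qquad \beta^2\le\Gamma\alpha\alpha'.
\]
Then $\vartheta(M)\ge0$.
\end{lemma}

\begin{proof}
Let $D$ be diagonal, with entries $1$ at $i$ and $j$ and $\Gamma$ elsewhere. The entries of $DMD$ are at least $\min(M_{ii},\Gamma\alpha)$ on $A\times A$, at least $\min(M_{jj},\Gamma\alpha')$ on $B\times B$, and at least $-\beta$ on $A\times B$. The product of the two minima is at least $\min(M_{ii}M_{jj},\Gamma\alpha\alpha')\ge\beta^2$. Lemma~\ref{lem:fold} and \eqref{eq:pair} give $\vartheta(DMD)\ge0$. Now use (V3) with $P=D^{-1}$.
\end{proof}

\subsection{Stars}
The next lemma applies the standard Schur-complement reduction at a row with nonpositive off-diagonal entries; compare~\cite{Shaked}.

\begin{lemma}[Eliminating the center]\label{lem:star}
Let $W$ be symmetric and indexed by $\{v\}\cup J$, where $v\notin J\ne\varnothing$. Suppose that $W_{vv}=0$, that $W_{vj}=-b_j<0$ for $j\in J$, and that $W[J]\ge c>0$ entrywise, where $\max_jb_j^2/c<\min_jb_j$. Define
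\[
Z_{ij}:=\frac{W_{ij}+b_i+b_j}{b_ib_j}\qquad(i,j\in J).
\]
Then $\nu(W)=-1/\nu(Z)\ge-\max_jb_j^2/c$. If $y$ is an StQP minimizer for $Z$, then $W$ has an StQP minimizer with support $\{v\}\cup\supp(y)$.
\end{lemma}

\begin{proof}
Let $0<\delta<\min_jb_j$, let $w$ be column $v$ of $W+\delta E$, and put $D:=\diag(b)$. Direct calculation gives
\[
W+\delta E=\delta^{-1}ww^\top+\bigl(0\oplus D(Z-\delta^{-1}E)D\bigr).
\]
The nonnegative matrix $P$ with columns $\bv_j+\delta^{-1}(b_j-\delta)\bv_v$, $j\in J$, satisfies $P^\top w=0$. Hence
\[
P^\top(W+\delta E)P=D(Z-\delta^{-1}E)D.
\]
By (V1)--(V3), the two identities show that $\nu(W)\ge-\delta$ if and only if $\nu(Z)\ge1/\delta$. Since $0<1/\nu(Z)\le\max_jb_j^2/c<\min_jb_j$, the formula for $\nu(W)$ follows. For $\delta=1/\mu(Z)$, the quadratic form of $W+\delta E$ vanishes at $PD^{-1}y$, which gives the last assertion.
\end{proof}

\begin{lemma}[Absorbing the neighborhood of a star]\label{lem:absorb}
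Let $K\ge1$, and let $W$ be symmetric and indexed by a disjoint union $\{v\}\cup J\cup O$, with $J\ne\varnothing$ and $|O|\le K$. Suppose that $W_{vv}=0$, that $W_{vj}\le-1/K$ for $j\in J$, and that all entries are at least $-K$. Suppose also that the entries of $W[J]$, and the entries $W_{vw}$ and $W_{ww}$ for $w\in O$, are at least $5K^4$. Then $\nu(W)=\nu(W[S])$, where $S:=\{v\}\cup J$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:star}, $\delta:=-\nu(W[S])$ lies in $(0,1/(5K^2)]$. Put $M:=W+\delta E$, so that $M_{vj}\le-1/(2K)$ for $j\in J$. Let $P$ map $\bv_i$ to $\bv_i$ for $i\in S$, and $\bv_w$ to $2K^2\bv_v$ for $w\in O$. The matrix $M':=M-P^\top M[S]P$ vanishes on $S\times S$. For $j\in J$ and distinct $w,w'\in O$,
\[
\begin{aligned}
M'_{wj}&=M_{wj}-2K^2M_{vj}\ge0, &\qquad M'_{wv}&=M_{wv}-2K^2\delta\ge0,\\
M'_{ww'}&\ge-K-K^2, & M'_{ww}&\ge5K^4-K^2\ge K(K+K^2).
\end{aligned}
\]
Thus $M'$ is a nonnegative matrix plus a diagonally dominant positive semidefinite matrix. By (V1)--(V3), $\nu(M)\ge0$, so $\nu(W)\ge\nu(W[S])$. The reverse inequality is part of (V1).
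\end{proof}

\subsection{Supports and uniqueness}
\begin{lemma}[Structure of a minimal support]\label{lem:support}
Let $x$ be an StQP minimizer for $Z$ whose support $S$ is minimal under inclusion among minimizers. Then the pairs with $Z_{ij}<\mu(Z)$ form a connected graph on $S$, and
\begin{equation}\label{eq:kingman}
Z_{ij}\le\max(Z_{ii},Z_{jj})
\end{equation}
for all distinct $i,j\in S$. Moreover, the linear system $Z[S]x=\lambda\1$, $\1^\top x=1$ in $(x,\lambda)$ is nonsingular.
\end{lemma}

\begin{proof}
The matrix $M:=Z-\mu(Z)E$ is copositive. If the graph were disconnected, we could write $x=x'+x''$ with nonzero $x',x''\ge0$ of disjoint supports and $(x')^\top Mx''\ge0$. Then $(x')^\top Mx'=0$, contradicting minimality. The second-order condition along $\bv_i-\bv_j$ gives $2Z_{ij}\le Z_{ii}+Z_{jj}$, and hence \eqref{eq:kingman}. The first-order conditions show that $x$ solves the linear system. A nonzero solution of the homogeneous system would give a line through $x$ on which the objective is constant. Following it to the boundary of the face would again contradict minimality.
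\end{proof}

\begin{lemma}[Genericity]\label{lem:generic}
Let $Z$ be a random symmetric matrix of fixed size whose entries on and above the diagonal are independent and atomless. Almost surely, the StQP and the DNN problem for $Z$ have unique optimizers. The boundary of any semialgebraic set has probability zero under the law of $Z$.
\end{lemma}

\begin{proof}
A semialgebraic set of Lebesgue measure zero lies in the zero set of a nonzero polynomial, and the boundary of a semialgebraic set is such a set \cite[Chapter~2]{BCR}. By Fubini's theorem and induction on the number of variables, that zero set is null for every product of atomless laws. The matrices for which an optimizer is not unique form a semialgebraic set, by the Tarski--Seidenberg theorem. This set has Lebesgue measure zero: an optimizer $X$, or $xx^\top$, is a supergradient of the concave function $\vartheta$, or $\mu$, and these functions are differentiable almost everywhere.
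\end{proof}

\section{Proof of the universal sparsity theorem}\label{sec:sparse}
This section uses only Assumption~\ref{ass}. Define
\[
m_n:=\min_iQ_{ii},\qquad \ell_n:=\min_{i<j}\Lambda(Q_{ii},Q_{ij},Q_{jj}).
\]
Thus $\ell_n$ is the best value attainable with at most two nonzero coordinates, and $\vartheta(Q)\le\mu(Q)\le\ell_n\le m_n$. Let $G_t$ be the graph on $\{1,\dots,n\}$ whose edges are the pairs with $Q_{ij}<t$. The defect graph is $G_{m_n}$. Finally, put
\[
Y(a,b,a'):=\max\{b,\Lambda(a,b,a')\},\qquad \pi(t):=\Prob\bigl(Y(Q_{11},Q_{12},Q_{22})<t\bigr).
\]
We first find a deterministic level that the best pair is likely to beat, although few pairs beat it on average.

\begin{lemma}[Choice of level]\label{lem:level}
For $0<d<n$ and $z>0$ there is a real number $t$ with $F_O(t)\le d/n$, $\pi(t)\le z/n^2$, and
\[
\Prob(\ell_n\ge t)\le\Prob\bigl(nF_O(m_n)\ge d\bigr)+\frac{4(1+2d)}z\le \ee^{-d/\kappa}+\frac{4(1+2d)}z.
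\]
\end{lemma}

\begin{proof}
By \eqref{eq:pair}, for fixed $a,a'\ne t$ the equation $Y(a,b,a')=t$ has at most two solutions $b$. Hence $\pi$ is continuous, and we can choose $t$ with $\max\{nF_O(t)/d,\ n^2\pi(t)/z\}=1$.

If $nF_O(t)=d$, then $\ell_n\ge t$ implies $nF_O(m_n)\ge d$. Otherwise $\pi(t)=z/n^2$. Let $X$ count the pairs $i<j$ with $Y(Q_{ii},Q_{ij},Q_{jj})<t$, so that $\E X\ge z/4$. Disjoint pairs are counted independently. Two distinct overlapping pairs are both counted with probability at most $\pi(t)F_O(t)$, because the off-diagonal entry of the second pair must be less than $t$. Thus $\operatorname{Var}X\le(1+2d)\E X$, and Chebyshev's inequality gives $\Prob(\ell_n\ge t)\le\Prob(X=0)\le4(1+2d)/z$.

The last inequality of the lemma holds because $F_O\le\kappa F_D$ and $F_D(m_n)$ is the minimum of $n$ independent uniform variables.
\end{proof}

A \emph{marked tree} $(T,e,f,f')$ consists of a tree $T$ on $k\ge2$ of the indices, an edge $e$ of $T$, and two distinct positions $f,f'$ within the vertex set of $T$ that are not edges of $T$. By Cayley's formula,
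\begin{equation}\label{eq:count}
\#\{\text{trees on $k$ indices}\}\le(\ee n)^k/k^2,\qquad
\#\{\text{marked trees on $k$ indices}\}\le k^3(\ee n)^k.
\end{equation}
The entries $Q_f,Q_e,Q_{f'}$ are independent, $Y$ is monotone, and $F_O\le\kappa F_D$. Therefore, whether or not $f$ and $f'$ lie on the diagonal,
\begin{equation}\label{eq:compare}
\Prob\bigl(Y(Q_f,Q_e,Q_{f'})<t\bigr)\le\kappa^2\pi(t).
\end{equation}

In the i.i.d.\ model, \eqref{eq:kingman} holds on all pairs of a given $k$-set with probability at most $2^k/(k+1)!$ \cite{ChenPeng}. We need a version in which some entries are left out.

\begin{lemma}[Second-order estimate]\label{lem:second}
Let $S'$ be a fixed set of $h$ indices, where $k-4\le h\le k$, and let $H$ be a fixed graph with at most $k$ edges. The probability that $Q$ satisfies \eqref{eq:kingman} on all pairs in $S'$ that are not edges of $H$ is at most
\[
\rho_k:=k^4(2\ee^4)^kk^{-k/\kappa}.
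\]
\end{lemma}

\begin{proof}
The variables $w_i:=1-F_D(Q_{ii})$ are independent and uniform. Given the diagonal, the pair conditions are independent, and by (A2) each has probability at most $\exp(-\min(w_i,w_j)^\kappa)$. Including these factors for the edges of $H$ costs at most $\ee^k$. When $w_1\ge\dots\ge w_h$, we have
\[
\sum_{i<j}\min(w_i,w_j)^\kappa=\sum_j(j-1)w_j^\kappa\ge\sum_j\bigl(j^{1/\kappa}w_j-2\bigr),
\]
using $w_j\le1$ and $y\ge y^{1/\kappa}-1$ for $y\ge0$. The probability is therefore at most
\[
\ee^{k+2h}\,h!\int_{w_1\ge\dots\ge w_h\ge0}\exp\Bigl(-\sum_jj^{1/\kappa}w_j\Bigr)dw
=\ee^{k+2h}\,h!\prod_{i=1}^h\Bigl(\sum_{j\le i}j^{1/\kappa}\Bigr)^{-1},
\]
where we integrated over the successive gaps. Since $\sum_{j\le i}j^{1/\kappa}\ge i^{1+1/\kappa}/2$, this is at most $(2\ee^3)^k(h!)^{-1/\kappa}$. Finally, $h!\ge(k/\ee)^k/k^4$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sparse}]
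Fix $k$ with $(2\ee^7)^\kappa\le k\le n$. Take $t$ from Lemma~\ref{lem:level} with
\[
d:=\frac{k^{1/\kappa}}{2\ee^7}\in[1,n),\qquad z:=\ee^k.
\]
Then $(\ee d)^k\rho_k=k^4\ee^{-2k}$. Suppose that $\ell_n<t$ and that the unique minimizer has a support $S$ of size $k$. By Lemma~\ref{lem:support}, $G_t[S]$ is connected and \eqref{eq:kingman} holds on $S$.

If $G_t[S]$ is not a tree, it contains a spanning tree and one more edge. Apply Lemma~\ref{lem:second} with $H$ equal to these $k$ edges. By \eqref{eq:count}, this case has probability at most
\[
(\ee n)^k(d/n)^k\rho_k=k^4\ee^{-2k}.
\]

If $G_t[S]$ is a tree $T$, fold $Q[S]$ along the bipartition $A,B$ of $T$. Let $f,e,f'$ be the positions of the smallest entries of $Q[A]$, $Q[A,B]$, $Q[B]$. Since $Q_e<t$, the position $e$ is an edge of $T$, so $(T,e,f,f')$ is a marked tree. Lemma~\ref{lem:fold} gives $\Lambda(Q_f,Q_e,Q_{f'})\le\mu(Q[S])=\mu(Q)<t$. Hence the following three events occur:
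\begin{enumerate}[label=(\alph*),nosep]
\item $Y(Q_f,Q_e,Q_{f'})<t$;
\item the other $k-2$ edges of $T$ have entries less than $t$;
\item \eqref{eq:kingman} holds on all pairs in $S\setminus(f\cup f')$ that are not edges of $T$.
\end{enumerate}
For a fixed marked tree these events involve disjoint sets of entries. By \eqref{eq:count}, \eqref{eq:compare}, and Lemma~\ref{lem:second}, this case has probability at most
\[
k^3(\ee n)^k\cdot\frac{\kappa^2z}{n^2}\cdot\Bigl(\frac dn\Bigr)^{k-2}\rho_k\le\kappa^2k^7\ee^{-k}.
\]

Adding the probability that $\ell_n\ge t$, we obtain
\[
\Prob(\Kn=k)\le\exp\Bigl(-\frac{k^{1/\kappa}}{2\ee^7\kappa}\Bigr)+\bigl(4+8k+2\kappa^2k^7\bigr)\ee^{-k}.
\]
Summing over $k$ proves the theorem. The finitely many smaller values of $k$ are covered by increasing $K$.
\end{proof}

\section{Localization on a pair or a star}\label{sec:local}
In this section and the next, $Q$ follows the i.i.d.\ model with a regular law. Write $Q_f=q(U_f)$ with independent uniform variables $U_f$, and put $s_n:=s(1/n)$. Let $v$ be the index with $Q_{vv}=m_n$, and define its star by
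\[
J:=\{j:\ Q_{vj}<m_n\},\qquad S_n:=\{v\}\cup J.
\]
For $\xi\ge0$, relation \eqref{eq:regular} and the monotonicity of $q$ have three consequences.
\begin{enumerate}[label=(Q\arabic*)]
\item $(q(y/n)-q(y'/n))/s_n\to\psi(y)-\psi(y')$, locally uniformly in $y,y'>0$.
\item If $nu_n\to\infty$, then $(q(u_n)-q(d/n))/s_n\to\infty$ for each fixed $d>0$, because $\psi(\infty)=\infty$.
\item For each $\eta\in(0,1)$ there is $K$ such that $q(u)-q(\eta u)\le K(q(2u)-q(u))$ for all small $u$.
\end{enumerate}
After multiplication by $n$, the smallest $U_{ii}$ and its gap to the second smallest converge to exponential variables. So for each $\eps>0$ there is $d\ge1$ such that, for all large $n$, with probability at least $1-\eps$,
\begin{equation}\label{eq:diag}
1/d\le nU_{vv}<d,\qquad nU_{ii}\ge nU_{vv}+1/d\quad(i\ne v).
\end{equation}

\begin{proposition}[Localization]\label{prop:local}
If $\xi\ge0$, then whp
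\[
\vartheta(Q)=\min\{\ell_n,\vartheta(Q[S_n])\},\qquad \mu(Q)=\min\{\ell_n,\mu(Q[S_n])\}.
\]
\end{proposition}

\begin{proof}
By (V1), only the lower bounds need proof. Fix $\eps>0$ and choose $d$ as in \eqref{eq:diag}. Choose $z$ so that the level $t=t(n)$ of Lemma~\ref{lem:level} satisfies $\Prob(\ell_n\ge t)\le2\eps$ for large $n$. Below we choose an integer $R\ge20d$, and then $\eta\in(0,d/R]$. None of $d,z,R,\eta$ depends on $n$.

\medskip\noindent\emph{Step 1: averaging.}
Give each off-diagonal position an independent uniform color in $\{1,\dots,R\}$. Call such a position $e$ \emph{light} if $v\notin e$ and $d/(Rn)<U_e<U_{vv}$. For each color $c$, define
\[
Q^{(c)}_e:=\begin{cases}
m_n-R(m_n-Q_e)&\text{if $e$ is light and has color $c$},\\
m_n&\text{if $e$ is light and has another color},\\
Q_e&\text{at all other positions}.
\end{cases}
\]
Then $Q=R^{-1}\sum_cQ^{(c)}$, so $\nu(Q)\ge\min_c\nu(Q^{(c)})$ by concavity. Let $G^{(c)}$ be the graph of entries of $Q^{(c)}$ that are less than $m_n$. Since $\ell_n\le m_n$, Proposition~\ref{prop:blocks} reduces the claim to the following statements about every component $C$ of every $G^{(c)}$:
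\begin{equation}\label{eq:goal}
\vartheta(Q^{(c)}[C])\ge\ell_n\quad\text{if }v\notin C,\qquad
\nu(Q^{(c)}[C])=\nu(Q[S_n])\quad\text{if }v\in C.
\end{equation}

\medskip\noindent\emph{Step 2: excluded trees.}
Let $H_c$ be the graph of pairs $e$ such that either $U_e\le d/(Rn)$, or $e$ has color $c$ and $U_e\le d/n$. Its edges appear independently with probability at most $\lambda/n$, where $\lambda:=2d/R\le1/10$. On \eqref{eq:diag} we have $G^{(c)}-v\subseteq H_c$. We require the following of every marked tree $(T,e,f,f')$ such that $T$ lies in some $H_c$.
\begin{enumerate}[label=(T\arabic*)]
\item Any distinct vertices $i,j$ of $T$ that are not adjacent in $T$ satisfy $U_{ij}>2d/n$.
\item $\max(U_f,U_{f'})>n^{-3/5}$.
\item If $Y(Q_f,Q_e,Q_{f'})<t$, then $U_{e'}>\eta/n$ for every other edge $e'$ of $T$.
\item If $U_e<\eta$, then $Y(Q_f,q(U_e/\eta),Q_{f'})\ge t$.
\end{enumerate}
For a fixed marking, the implication in (T4) fails with probability $\eta\pi(t)$, since $U_e/\eta$ is uniform given $U_e<\eta$. By \eqref{eq:count}, the probabilities that (T1)--(T4) fail somewhere are at most, respectively,
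\begin{align*}
R\sum_{k\ge3}(\ee n)^k(\lambda/n)^{k-1}(2d/n)&=O(d^3/R),\\
R\sum_{k\ge2}k^3(\ee n)^k(\lambda/n)^{k-1}n^{-6/5}&=O(dn^{-1/5}),\\
R\sum_{k\ge3}k^4(\ee n)^k(\lambda/n)^{k-3}(\eta/n)(z/n^2)&=O(Rz\eta),\\
R\sum_{k\ge2}k^3(\ee n)^k(\lambda/n)^{k-2}(\eta z/n^2)&=O(Rz\eta),
\end{align*}
with absolute implied constants. Choose $R$ large and then $\eta$ small, so that the total is less than $\eps$ for large $n$.

\medskip\noindent\emph{Step 3: components that avoid $v$.}
Assume \eqref{eq:diag}, $\ell_n<t$, and (T1)--(T4). This step is deterministic. A singleton component has value at least $m_n\ge\ell_n$. So let $C\not\ni v$ be a component of $G^{(c)}$ with a spanning tree $T$ and nonempty sides $A,B$. By (T1), at every position in $C$ other than the edges of $T$, the matrix $Q^{(c)}$ agrees with $Q$ and exceeds $m_n$.

Let $f,e,f'$ be positions of the smallest entries of $Q^{(c)}[A]$, $Q^{(c)}[A,B]$, $Q^{(c)}[B]$. Then $(T,e,f,f')$ is a marked tree. Put
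\[
\alpha:=Q_f-\ell_n,\qquad \alpha':=Q_{f'}-\ell_n,\qquad g:=\sqrt{\alpha\alpha'},\qquad\beta:=\ell_n-Q^{(c)}_e.
\]
By \eqref{eq:diag} and (T1), both $nU_f$ and $nU_{f'}$ are at least $nU_{vv}+1/d$. By (Q1), both $(Q_f-m_n)/s_n$ and $(Q_{f'}-m_n)/s_n$ are bounded below by a positive constant. By (T2) and (Q2), the larger of them tends to infinity, uniformly in $C$. Thus there is a deterministic sequence $\omega_n\to\infty$ such that
\begin{equation}\label{eq:g}
g\ge\omega_ns_n,\qquad g\ge m_n-\ell_n.
\end{equation}
If $\beta\le g$, then Lemma~\ref{lem:fold} and \eqref{eq:pair} give \eqref{eq:goal}.

Suppose that $\beta>g$. By (Q1), there is a constant $K_1$ such that every edge $e'$ of $T$ with $U_{e'}>\eta/(2dn)$ satisfies
\begin{equation}\label{eq:shallow}
\ell_n-Q^{(c)}_{e'}\le R\bigl(q(d/n)-q(\eta/(2dn))\bigr)\le K_1s_n.
\end{equation}
For large $n$, \eqref{eq:g} therefore forces $U_e\le\eta/(2dn)$. In particular $e$ is not light, and $Q^{(c)}_e=Q_e$. By \eqref{eq:pair}, $Y(Q_f,Q_e,Q_{f'})<\ell_n<t$. So (T3) shows that \eqref{eq:shallow} applies to every edge $e'\ne e$ of $T$.

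Put $u:=U_e/\eta$, so that $2u\le U_{vv}$. By (T4), $Y(Q_f,q(u),Q_{f'})>\ell_n$, and \eqref{eq:pair} yields $\ell_n-q(u)\le g$. With the constant $K_2$ from (Q3), and using \eqref{eq:g},
\[
\beta=\bigl(\ell_n-q(u)\bigr)+\bigl(q(u)-q(\eta u)\bigr)\le g+K_2\bigl(m_n-q(u)\bigr)\le(1+2K_2)g.
\]
Apply Lemma~\ref{lem:dominant} to $M:=Q^{(c)}[C]-\ell_nE$, with $\{i,j\}=e$ and $\Gamma:=(1+2K_2)^2$. We have just shown that $\beta^2\le\Gamma\alpha\alpha'$. The inequality $\beta^2\le M_{ii}M_{jj}$ follows from \eqref{eq:pair} and the definition of $\ell_n$. All other entries of $M[A,B]$ are at least $-K_1s_n$, which exceeds $-\beta/\Gamma^2$ for large $n$. Hence $\vartheta(M)\ge0$, as required.

\medskip\noindent\emph{Step 4: the component of $v$.}
Let $H$ be the graph of pairs with $U_e\le d/n$. It is an Erd\H os--R\'enyi graph independent of the diagonal, and on \eqref{eq:diag} it contains every $G^{(c)}$. Consider paths of length $h+1$ from $v$ whose first edge lies in $H$ and whose other edges lie in a single $H_c$. Their expected number is at most $Rd\lambda^h$. Fix $h\ge1$ so that this is less than $\eps$. If there is no such path and \eqref{eq:diag} holds, the component of $v$ in each $G^{(c)}$ lies in the ball $\mathcal B$ of radius $h$ about $v$ in $H$.

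We have $\E|\mathcal B|\le\sum_{j\le h}d^j$. Also, $H[\mathcal B]$ is a tree whp, since the expected number of cycles of length at most $2h+1$ within distance $h$ of $v$ is $O(1/n)$. Condition on $H$, $v$, and $U_{vv}$. The remaining variables $U_f$ are then uniform on $(0,d/n)$ at edges of $H$, on $(d/n,1)$ at non-edges, and on $(U_{vv},1)$ on the diagonal. So there is a constant $K_3$ such that, for large $n$, the following hold with probability at least $1-\eps$:
\begin{itemize}[nosep]
\item $H[\mathcal B]$ is a tree with at most $K_3$ vertices;
\item each of its edges satisfies $nU_e\ge1/K_3$ and $n|U_e-U_{vv}|\ge1/K_3$;
\item every other position $f$ in $\mathcal B$, except $\{v,v\}$, satisfies $U_f\ge n^{-1/2}$.
\end{itemize}

Assume all these events, and let $C$ be the component of $v$ in $G^{(c)}$. The neighbors of $v$ in $G^{(c)}$ are exactly the elements of $J$. If $J=\varnothing$, then $C=S_n=\{v\}$ and there is nothing to prove. Otherwise put $O:=C\setminus S_n$ and $W:=(Q^{(c)}[C]-m_nE)/s_n$. Pairs within $J$, and pairs $\{v,w\}$ with $w\in O$, are not edges of $H$, since they would close a cycle. In particular $Q^{(c)}[S_n]=Q[S_n]$. By (Q1), there is a constant $K\ge K_3$ such that $W\ge-K$ entrywise and $W_{vj}\le-1/K$ for $j\in J$. By (Q2), the entries of $W[J]$, and the entries $W_{vw}$ and $W_{ww}$ for $w\in O$, exceed $5K^4$ for large $n$. Lemma~\ref{lem:absorb} now gives the second part of \eqref{eq:goal}.

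The total probability of the excluded events is at most $6\eps$ for large $n$, and $\eps$ was arbitrary.
\end{proof}

\section{Proof of the exactness dichotomy}\label{sec:dichotomy}
\subsection{The limiting star}
Assume $\xi\ge0$. Put $W_n:=Q[S_n]-m_nE$, $b_j:=m_n-Q_{vj}$ for $j\in J$, and $\hat s_n:=s(U_{vv})$. Given $U_{vv}$, the size of $J$ is binomial with parameters $n-1$ and $U_{vv}$. Hence
\[
\Prob(|J|=k)\to\int_0^\infty \ee^{-y}\,\frac{\ee^{-y}y^k}{k!}\,dy=2^{-k-1}.
\]
Given $v$, $U_{vv}$, and $J$, the ratios $U_{vj}/U_{vv}$, $j\in J$, and the entries of $Q[J]$ on and above the diagonal are independent. The ratios are uniform. The entries have law $F$, conditioned on the diagonal to exceed $m_n$, and this conditioning is asymptotically negligible. By \eqref{eq:regular},
\begin{equation}\label{eq:starlimit}
\bigl(|J|,\ b/\hat s_n,\ Q[J]\bigr)\ \Rightarrow\ \bigl(N,\ b^*,\ Q^*\bigr),\qquad b_j^*:=-\psi(V_j)>0,
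\end{equation}
where, given $N$, the $N\times N$ matrix $Q^*$ follows the i.i.d.\ model and is independent of $b^*$.

Since $\hat s_n\psi(2)\sim q(2U_{vv})-q(U_{vv})$, (Q1) shows that $\hat s_n/s_n$ is bounded in probability. Then (Q2) gives $\hat s_n/(q(1/2)-m_n)\to0$ in probability. Whether $m_n$ tends to $q_0>-\infty$ or to $-\infty$, it follows that the entries of $W_n[J]/\hat s_n$ tend to infinity in probability. So whp either $J=\varnothing$ or Lemma~\ref{lem:star} applies and gives
\begin{equation}\label{eq:starvalue}
\nu(Q[S_n])=m_n-\frac1{\nu(Z_n)},\qquad (Z_n)_{ij}:=\frac{Q_{ij}-m_n+b_i+b_j}{b_ib_j}\quad(i,j\in J).
\end{equation}

\subsection{Laws that are unbounded below}
\begin{proof}[Proof of Theorem~\ref{thm:dichotomy}(i)]
By Lemma~\ref{lem:generic}, it suffices to show that $\vartheta(Q)\ge\ell_n$ whp. By \eqref{eq:evt}, we have $\xi\le0$.

Let $\xi=0$. Then $m_n\to-\infty$ and $\hat s_n/|m_n|\to0$ in probability, so $\hat s_n^2Z_n/|m_n|$ converges in distribution to $(1/(b_i^*b_j^*))_{i,j\le N}$. The $b_j^*$ are almost surely distinct. The smallest entry of the limit is therefore attained at a single position, which lies on the diagonal. Thus whp, if $J\ne\varnothing$, the smallest entry of $Z_n$ is some $(Z_n)_{jj}$, and $\vartheta(Z_n)=(Z_n)_{jj}$. Applying Lemma~\ref{lem:star} to $S_n$ and to $\{v,j\}$ gives $\vartheta(Q[S_n])=\vartheta(Q[\{v,j\}])\ge\ell_n$. If $J=\varnothing$, then $\vartheta(Q[S_n])=m_n\ge\ell_n$. Proposition~\ref{prop:local} completes this case.

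Let $\xi<0$, and put $t:=q(n^{-7/4})$. Whp the smallest off-diagonal entry $Q_{ij}$ is at most $q(n^{-15/8})$. The corresponding entries $Q_{ii}$ and $Q_{jj}$ still have law $F$. By \eqref{eq:evt}, whp $\ell_n\le(Q_{ii}+2Q_{ij}+Q_{jj})/4<t$. The expected number of two-edge paths in $G_t$ is at most $n^3n^{-7/2}$, so whp all its components have at most two vertices. Proposition~\ref{prop:blocks} gives $\vartheta(Q)\ge\ell_n$.
\end{proof}

\subsection{Laws that are bounded below}
Now let $q_0>-\infty$, so that $\xi\ge0$. Then $m_n\to q_0$ and $\hat s_n\to0$ in probability. With $\Xi:=Q^*-q_0E$, \eqref{eq:starlimit} gives
\begin{equation}\label{eq:Zlimit}
\hat s_n^2Z_n\Rightarrow Z^*.
\end{equation}
We show that a gap for $Z^*$ persists at every fixed level of the hierarchy, and that it is not hidden by a better pair elsewhere in the matrix.

\begin{lemma}[Higher levels do not close the gap]\label{lem:sos}
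For every fixed $r\ge0$,
\[
\liminf_{n\to\infty}\Prob\bigl(\vartheta_r(Q[S_n])<\mu(Q[S_n])\bigr)\ge1-p_F.
\]
\end{lemma}

\begin{proof}
By Skorokhod's theorem, we may assume that $(|J|,\hat s_n,b/\hat s_n,W_n[J])\to(N,0,b^*,\Xi)$ almost surely. Suppose that $N\ge1$ and that $\vartheta_r(W_n)=\mu(W_n)$ for infinitely many $n$. By Fatou's lemma, it suffices to deduce that $\vartheta(Z^*)=\mu(Z^*)$.

Fix $\delta>1/\mu(Z^*)$. Lemma~\ref{lem:star} gives $\mu(W_n)/\hat s_n^2\to-1/\mu(Z^*)$. So for infinitely many $n$ the form
\[
\Bigl(\sum_ix_i^2\Bigr)^r\sum_{i,j}\bigl((W_n)_{ij}+\delta\hat s_n^2\bigr)x_i^2x_j^2
\]
is a sum of squares. Substitute $x_v=y_0$ and $x_j=\hat s_n^{1/2}y_j$ for $j\in J$, and divide by $\hat s_n^2$. The cone of sums of squares of a given degree is closed, so the limit
\[
y_0^{2r}\Bigl(\delta y_0^4-2y_0^2\sum_jb_j^*y_j^2+\sum_{i,j}\Xi_{ij}y_i^2y_j^2\Bigr)
\]
is a sum of squares. Each polynomial being squared must be divisible by $y_0^r$. The quartic in parentheses is therefore a sum of squares, and its matrix $W^*$ satisfies $\vartheta(W^*)=\vartheta_0(W^*)\ge0$. The nonnegative matrix $P$ with columns $\bv_j/b_j^*+\bv_0/\delta$ satisfies $P^\top W^*P=Z^*-E/\delta$. By (V3), $\vartheta(Z^*)\ge1/\delta$. Now let $\delta\downarrow1/\mu(Z^*)$.
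\end{proof}

\begin{lemma}[The star contains the optimum]\label{lem:wins}
If $\xi>0$, then $\mu(Q)=\mu(Q[S_n])$ whp. If $\xi=0$ and $q_0>-\infty$, the same holds along some sequence of dimensions tending to infinity.
\end{lemma}

\begin{proof}
Call a pair $\{i,j\}\not\ni v$ a \emph{competitor} if $\Lambda(Q_{ii},Q_{ij},Q_{jj})<m_n$, that is, if
\begin{equation}\label{eq:competitor}
m_n-Q_{ij}>\sqrt{(Q_{ii}-m_n)(Q_{jj}-m_n)}.
\end{equation}
A pair containing $v$ either lies in $S_n$ or has value $m_n$. So if there is no competitor, then $\ell_n\ge\mu(Q[S_n])$. By Proposition~\ref{prop:local}, it suffices to exclude competitors.

Fix $\eps>0$ and work on \eqref{eq:diag}. By a union bound, whp every pair with $U_{ij}\le d/n$ satisfies
\begin{equation}\label{eq:oneend}
\max(U_{ii},U_{jj})>n^{-3/5}.
\end{equation}
As in \eqref{eq:g}, every competitor then has $m_n-Q_{ij}>\omega_ns_n$, with $\omega_n\to\infty$ deterministic. For $\xi>0$ this is impossible for large $n$, since $m_n-Q_{ij}\le q(d/n)-q_0=O(s_n)$ by \eqref{eq:evt} and (Q1).

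Let $\xi=0$. Put $\tau_f:=-\ln U_f$ and $\phi(\tau):=q(\ee^{-\tau})$. The function $\phi$ is lower semicontinuous and decreases strictly to $q_0$. For small $\zeta>0$, the function $\phi(\tau)+\zeta\ln(1+\tau)$ therefore attains its minimum over $\tau>0$ at a point $L$, and $L\to\infty$ as $\zeta\to0$. Take $n:=\lfloor\ee^L\rfloor$ along a sequence $\zeta\to0$. By minimality,
\begin{equation}\label{eq:touch}
\phi(\tau)-\phi(L)\ge-\zeta\ln\frac{1+\tau}{1+L}\qquad(\tau>0).
\end{equation}
Taking $\tau=L+1$ and using (Q1), we find that $s_n=O(\zeta/L)$. Hence $|m_n-\phi(L)|=O(\zeta/L)$ on \eqref{eq:diag}.

By (Q1), every competitor satisfies $\tau_{ij}-L\ge B_n$ for some deterministic $B_n\to\infty$. The expected number of ordered pairs with $\tau_{ij}-L\ge B_n$ and $\tau_{ii}\ge L-0.9(\tau_{ij}-L)$ is at most
\[
n^2\int_{B_n}^\infty\ee^{-L-y}\,\ee^{-L+0.9y}\,dy\to0.
\]
Assume that there is no such pair. For a competitor, put $x:=(\tau_{ij}-L)/(1+L)$. For large $n$ we have $|m_n-\phi(L)|\le0.01\zeta x$, and \eqref{eq:touch} gives
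\[
m_n-Q_{ij}\le\zeta\bigl(\ln(1+x)+0.01x\bigr),\qquad \min(Q_{ii},Q_{jj})-m_n\ge0.89\,\zeta x.
\]
By \eqref{eq:oneend} and \eqref{eq:touch}, also $\max(Q_{ii},Q_{jj})-m_n\ge\zeta(\ln(5/3)-o(1))\ge\zeta/2$. If $x\le0.4$, then $(1.01x)^2<0.89x/2$. If $x\ge0.4$, then $\ln(1+x)+0.01x\le0.86x<0.89x$. Both cases contradict \eqref{eq:competitor}. The sequence of dimensions does not depend on $\eps$, so the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dichotomy}(ii) and (iii)]
Given $N$ and $(V_j)$, the entries of $Z^*$ on and above the diagonal are independent and atomless. In each dimension the set $\{Z:\vartheta(Z)=\mu(Z)\}$ is semialgebraic, so its boundary has probability zero by Lemma~\ref{lem:generic}. From \eqref{eq:starvalue} and \eqref{eq:Zlimit},
\[
\Prob\bigl(\vartheta(Q[S_n])=\mu(Q[S_n])\bigr)\to p_F.
\]
Proposition~\ref{prop:local} and $\vartheta\le\vartheta_r\le\mu$ now give $\liminf_n\Prob(\vartheta_r(Q)=\mu(Q))\ge p_F$.

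Setting variables to zero shows that $\vartheta_r(Q)\le\vartheta_r(Q[S_n])$. Lemmas~\ref{lem:sos} and~\ref{lem:wins} therefore give $\Prob(\vartheta_r(Q)=\mu(Q))\le p_F+o(1)$. This holds for all $n$ if $\xi>0$, and along a subsequence if $\xi=0$.

Next we bound $p_F$. We have $\Prob(N\le4)=31/32$. Given $N=5$, the smallest entry of $Z^*$ lies on the diagonal with positive probability, and then $\vartheta(Z^*)=\mu(Z^*)$. So $p_F>31/32$. For the upper bound we use the classical pentagon example. Let $A_5$ be the adjacency matrix of the five-cycle and $\bar A_5$ that of its complement, which is also a five-cycle. The Motzkin--Straus theorem~\cite{MS} gives $\mu(I+A_5)=1/2$. The matrix $(I+\frac35\bar A_5)/11$ is DNN-feasible, so $\vartheta(I+A_5)\le5/11$. By continuity, the gap persists near every positive multiple of $I+A_5$. The support of the law of $\Xi_{ij}$ contains $0$ and a positive number, so one such multiple lies in the support of the law of $Z^*$. Hence $p_F<1$.

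Finally let $\xi>0$. By Lemmas~\ref{lem:star} and~\ref{lem:wins}, whp $\Kn-1$ is the support size of the minimizer for $Z_n$, read as $0$ when $J=\varnothing$. The matrices having a minimizer of a given support size form a semialgebraic set. So \eqref{eq:Zlimit} and Lemma~\ref{lem:generic} give convergence in distribution. For each $k\ge1$, with positive probability $N=k$ and $Z^*$ is close to a positive multiple of the identity. Its minimizer then has support size $k$.
\end{proof}

The gap in this case is small. By Proposition~\ref{prop:local} and \eqref{eq:starvalue}, $\mu(Q)-\vartheta(Q)$ is $O(s_n^2)$ in probability, which is $O(n^{-2})$ for uniform or exponential entries.

\section{Extensions and open directions}\label{sec:ext}
For Gaussian matrices with diagonal variance $\gamma^2$ and off-diagonal variance $\sigma^2$, Chen~\cite{ChenDNN} proved exactness when $\sigma^2<\frac45\gamma^2$ and left the threshold open. The threshold is the i.i.d.\ model.

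\begin{proposition}[Sharp threshold for Gaussian Wigner models]\label{prop:gauss}
Let the entries on and above the diagonal be independent, with $Q_{ii}\sim N(0,\gamma^2)$ and $Q_{ij}\sim N(0,\sigma^2)$ for $i<j$, where $\gamma,\sigma>0$ are fixed. If $\sigma\le\gamma$, the DNN relaxation is exact whp. If $\sigma>\gamma$, there is $c>0$ such that $\mu(Q)-\vartheta(Q)\ge c\sqrt{\ln n}$ whp.
\end{proposition}

\begin{proof}
The case $\sigma=\gamma$ is covered by Theorem~\ref{thm:dichotomy}(i).

Let $\sigma<\gamma$. The ratio $\ln(1-F_O)/\ln(1-F_D)$ is continuous, is at most $1$ on $(-\infty,0]$, and tends to $\gamma^2/\sigma^2$ at $+\infty$. So (A2) holds. Since $F_O/F_D\to0$ at $-\infty$, there is a sequence $d=d_n\to0$ with $nF_O(m_n)<d$ whp. Take $t$ from Lemma~\ref{lem:level} with $z=d^{-1/2}$. Then whp $\ell_n<t$ and $G_t$ is a forest. The expected number of marked trees in $G_t$ with at least three vertices and $Y(Q_f,Q_e,Q_{f'})<t$ is at most $\sum_{k\ge3}k^3\ee^kd^{k-2}\kappa^2z\to0$. By Lemma~\ref{lem:fold}, whp every component with at least three vertices has DNN value at least $t$. The other components have value at least $\ell_n$. Proposition~\ref{prop:blocks} gives $\vartheta(Q)=\ell_n=\mu(Q)$.

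Let $\sigma>\gamma$, and rescale so that $\sigma=1$. Fix $\eps\in(0,1/2)$. Choose $t$ with $F_O(t)=p:=n^{-1+\eps}$, and let $A$ be the adjacency matrix of $G_t$. By the matrix Bernstein inequality~\cite{Tropp}, $\|A-\E A\|=O(\sqrt{np\ln n})$ whp. Since $\E A\succeq-I$, whp $X:=A+\theta I$ is doubly nonnegative for some deterministic $\theta=o(np)$. Moreover, whp $\langle E,X\rangle\sim\langle E,A\rangle\sim n^2p$ and $\langle Q,X\rangle\le t\langle E,A\rangle+\theta n$. Hence
\begin{equation}\label{eq:gaussupper}
\vartheta(Q)\le(1+o(1))t=-(1+o(1))\sqrt{2(1-\eps)\ln n}.
\end{equation}

To bound $\mu(Q)$, put $W:=-Q/\sqrt{2\ln n}$. Set $w_{ii}:=W_{ii}^2/\gamma^2$ and $w_{ij}:=W_{ij}^2$ for $i\ne j$. Fix $k\ge2$. The chi-square tail bound and a union bound show that whp
\begin{equation}\label{eq:budget}
\sum_{i\le j,\ i,j\in S}w_{ij}\le|S|+\eps\qquad\text{for all $S$ with }|S|\le k.
\end{equation}
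In particular $|W_{ij}|\le2$ for all $i,j$. Let $x\in\Delta^{n-1}$ have at most $k$ nonzero coordinates, relabeled so that $x_1\ge x_2\ge\cdots$. Put $c_1:=\max(x_1^2,2x_1x_2)$ and $c_j:=2x_1x_j$ for $j\ge2$. This sequence is nonincreasing, so \eqref{eq:budget} and summation by parts give
\[
\sum_{i,j}w_{ij}x_ix_j\le\sum_jc_j\sum_{i\le j}w_{ij}\le c_1+2x_1(1-x_1)+\eps\le\min(1,4x_1)+\eps.
\]
Since $W_{ij}\le(1+w_{ij})/2$ for $i\ne j$ and $W_{ii}\le\gamma(1+w_{ii})/2$,
\[
x^\top Wx\le\frac{1+\min(1,4x_1)+\eps}2-\frac{1-\gamma}2x_1^2\le1-\frac{1-\gamma}{128}+\eps.
\]
The last step follows by treating $x_1\le1/8$ and $x_1>1/8$ separately. For an arbitrary $x\in\Delta^{n-1}$, we use the standard grid approximation (compare~\cite{BdK}). The empirical distribution $\hat x$ of $k$ independent samples from $x$ satisfies
\[
\E[\hat x^\top W\hat x\mid W]=\Bigl(1-\frac1k\Bigr)x^\top Wx+\frac1k\sum_ix_iW_{ii}\ge x^\top Wx-\frac4k.
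\]
Thus whp $\mu(Q)\ge-(1-(1-\gamma)/128+\eps+4/k)\sqrt{2\ln n}$. Taking $\eps$ small and $k$ large, and comparing with \eqref{eq:gaussupper}, completes the proof.
\end{proof}

\begin{proposition}[Regularity cannot be omitted]\label{prop:irregular}
There is an absolutely continuous law, unbounded below, for which $\liminf_n\Prob(\vartheta(Q)=\mu(Q))<1$ in the i.i.d.\ model.
\end{proposition}

\begin{proof}
Let $n_k:=2^{3^k}$. For each $k\ge2$, spread mass $1/n_k-1/n_{k+1}$ uniformly over $[-k!-1,-k!]$, and spread the remaining mass uniformly over $[0,1]$. Take $n=n_k$. Since $n_{k+1}=n^3$, whp $Q/k!=-A+O(1/k)$ entrywise, where $A_{ij}$ is the indicator of $U_{ij}\le1/n$. The numbers of triangles and five-cycles in $G(n,1/n)$ converge to independent Poisson variables \cite[Chapter~4]{Bollobas}. So with probability bounded away from zero, $A$ has zero diagonal and is the adjacency matrix of a triangle-free graph containing a five-cycle. Then $\mu(-A)=-1/2$ by~\cite{MS}. The matrix $(I+\frac35A_5)/11$, placed on that cycle, shows that $\vartheta(-A)\le-6/11$. By (V1), an entrywise error of $O(1/k)$ changes both values by $O(1/k)$.
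\end{proof}

\subsection{Algorithmic consequences}
Chen~\cite{ChenDNN} obtained an $O(n^2)$ algorithm on the event that all defect components have at most four vertices. The same running time can be achieved in the presence of a giant component, whether or not the relaxation is exact.

\begin{corollary}\label{cor:alg}
There is an algorithm that returns a global StQP minimizer for every symmetric matrix and, under Assumption~\ref{ass} with $\kappa$ fixed, uses $O(n^2)$ arithmetic operations and comparisons whp.
\end{corollary}

\begin{proof}
Build the defect graph in $O(n^2)$ operations. Call a nonempty set a \emph{candidate} if it is connected in this graph and satisfies \eqref{eq:kingman} on all pairs. Each candidate of size $k+1$ arises from one of size $k$ by adding a neighbor. We can therefore list all candidates by size, removing duplicates by sorting. For each candidate, solve the linear system of Lemma~\ref{lem:support} if it is nonsingular, and return the best nonnegative solution found. That lemma shows that the output is a global minimizer.

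Fix $d\ge1$. Outside an event of probability at most $\ee^{-d/\kappa}$, the defect graph is contained in the graph of pairs with $F_O(Q_{ij})\le d/n$. Whp this graph has maximum degree at most $\ln n$. By \eqref{eq:count} and Lemma~\ref{lem:second}, the expected number of its connected $k$-sets satisfying \eqref{eq:kingman} is at most $n(\ee d)^k\rho_k$. These bounds sum to $O(n)$ even after multiplication by any fixed power of $k$. By Markov's inequality, the work after building the graph is at most $n(\ln n)^{O(1)}$ with probability at least $1-\ee^{-d/\kappa}-o(1)$. Since $d$ was arbitrary, the claim follows.
\end{proof}

\subsection{Open directions}
Formula \eqref{eq:limit} determines $p_F$, but we have not evaluated it, even for the uniform law. We also do not have a description of all continuous laws for which the relaxation is exact whp. By Proposition~\ref{prop:irregular}, such a description must involve more than the lower endpoint. Finally, the gap in Proposition~\ref{prop:gauss} comes from a large random subgraph, so the scaling argument of Lemma~\ref{lem:sos} does not apply to it. We do not know whether a fixed level of Parrilo's hierarchy closes that gap.

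\end{document}
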